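# Multi-objective Bandits: The Minimax Pseudo-regret of the Generalized Gini Index with Independent Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the bandit problem of Busa-Fekete, Szörényi, Weng and Mannor, in which a learner minimizes the Generalized Gini Index (GGI) of its average cost vector. We ask how far their $\tilde O(T^{-1/2})$ pseudo-regret bound can be improved when the $D$ objectives have independent noise. For any GGI weights $w$ bounded away from uniform, we prove a lower bound of order $\mathrm{KL}(w)/\sqrt{T\ln D}$, where $\mathrm{KL}(w)$ is the relative entropy of $w$ with respect to the uniform weights. An algorithm based on deconvolution attains this order for any fixed number of arms. For the classical Gini index, the minimax pseudo-regret is $\Theta(1/\sqrt{T\ln D})$, even with polynomially many arms. This rate is free of the number of arms and decreases as objectives are added.

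## 1 Introduction

In a multi-objective bandit problem, each pull of one of $K$ arms returns $D$ costs. Busa-Fekete et al. (2017) proposed to balance the costs through the GGI, a weighted average that puts larger weights on larger costs. Their algorithm MO-OGDE has pseudo-regret $\tilde O(T^{-1/2})$. They regard this as nearly optimal because the scalar bandit problem, whose minimax rate is $\sqrt{K/T}$, is a special case.

The scalar problem embeds in dimension $D$ by making all objectives copies of one another. Such instances contain no inequality, so they say nothing about the difficulty of learning to be fair. If the objectives are the costs of $D$ individuals or battery cells, a natural model gives each its own noise. Averaging over objectives then makes the total cost easy to learn. Inequality remains hard to learn, because noise makes equal costs look unequal.

We determine the price of this difficulty. For large $D$ and a wide range of horizons, the minimax pseudo-regret has the following order.

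| Weights | Minimax pseudo-regret | Number of arms |
|---|---|---|
| any $w$ with $\mathrm{KL}(w)\ge a>0$ | $\mathrm{KL}(w)/\sqrt{T\ln D}$ | fixed |
| mean of the $m\le D/2$ largest costs | $\ln(D/m)/\sqrt{T\ln D}$ | fixed |
| $w_d\propto2^{-d}$, as in the original experiments | $\sqrt{\ln D/T}$ | fixed |
| classical Gini index | $1/\sqrt{T\ln D}$ | up to $D^{1/6}/\ln(DT)$ |

In the last row, the general bound $O(\sqrt{K\ln(DT)/T})$ of Agrawal and Devanur (2014) is improved by a factor of order at least $\sqrt K\ln D$. The lower bound shows that no further improvement is possible.

Sections 2 and 3 fix the model, and Section 4 states the main result. The lower bound is in Section 5 and the algorithm in Section 6. Sections 7 and 8 discuss earlier work and open questions. The longer proofs are in the supplementary material.

## 2 Formal setup

Let $K,D,T\ge2$. Arm $k$ produces i.i.d. cost vectors in $[0,1]^D$ with mean $\mu_k$, independently of the other arms. The matrix with columns $\mu_k$ is $\mu$. Throughout, **the $D$ components of each cost vector are independent**. Their distributions are otherwise arbitrary and unknown.

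The learner knows $T$. In round $t$ it uses its observations and private randomness to select a distribution $\alpha^{(t)}$ over the arms. It pulls $k_t\sim\alpha^{(t)}$ and sees the resulting cost vector.

We write $c,C$ for positive absolute constants, and $c_a,C_a$ for positive constants that depend only on $a$. For $z\in\mathbb R_+^K$, put $|z|=\sum_kz_k$.

## 3 Generalized Gini Index

Take weights $w_1\ge\dots\ge w_D\ge w_{D+1}=0$ with sum one. The GGI of $x$ is $G(x)=\sum_dw_dx_{(d)}$, where $x_{(1)}\ge\dots\ge x_{(D)}$. It is monotone, positively homogeneous and subadditive.

Let $A_j(x)$ be the mean of the $j$ largest components, and let $\omega_j=j(w_j-w_{j+1})$. Then $\omega$ is a probability vector on the ranks, and (Ogryczak and Śliwiński, 2003)

$$G=\sum_j\omega_jA_j,\qquad A_j(x)=\min_r\Big\{r+\frac1j\sum_d(x_d-r)_+\Big\},\tag{1}$$

with the minimum attained at $r=x_{(j)}$. Define

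$$\mathrm{KL}(w)=\sum_dw_d\ln(Dw_d),\qquad h=\sum_j\omega_j\ln\frac Dj,\qquad\kappa=\sum_{j\le D^{9/10}}\omega_j .$$

These quantities satisfy

$$\mathrm{KL}(w)\le h\le2\,\mathrm{KL}(w)+2,\qquad\kappa\le\min\{10h/\ln D,\ D^{9/10}w_1\}.\tag{2}$$

The bounds on $\kappa$ are immediate. For the others, note that $w$ is the $\omega$-mixture of the uniform distributions on $\{1,\dots,j\}$. This gives $\mathrm{KL}(w)\le h$ by convexity, and also $h\le\sum_dw_d\ln(D/d)$. Jensen's inequality then yields $h/2-\mathrm{KL}(w)\le\ln\sum_d(dD)^{-1/2}\le\ln2$.

The classical Gini weights are $w_d=(2(D-d)+1)/D^2$. They satisfy $\kappa\le2D^{-1/10}$ and $0.09\le\mathrm{KL}(w)\le\ln2$, where the lower bound follows from Pinsker's inequality.

## 4 Regret

Let $\alpha^*$ minimize $G(\mu\alpha)$ over the probability simplex, with value $v$. Write $\bar X$ for the average observed cost and $\bar\alpha=\frac1T\sum_t\alpha^{(t)}$. As in Busa-Fekete et al. (2017), the regret and the pseudo-regret are

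$$R=G(\bar X)-v,\qquad\bar R=G(\mu\bar\alpha)-v .$$

Let $\mathcal V$ be the infimum over learners of the supremum of $\mathbb E\bar R$ over the instances of Section 2. Put $\Lambda=K\ln(DT)$.

**Theorem 1.** *For every $a>0$ there is $D_0(a)$ with the following property. If $\mathrm{KL}(w)\ge a$, $D\ge D_0(a)$ and $\Lambda\le\min\{D^{1/6},\sqrt{T/\ln D}\}$, then*

$$c_a\frac{\mathrm{KL}(w)}{\sqrt{T\ln D}}\ \le\ \mathcal V\ \le\ C_a\sqrt K\,\frac{\mathrm{KL}(w)}{\sqrt{T\ln D}} .$$

*The factor $\sqrt K$ can be deleted whenever $\kappa\le2D^{-1/10}$, in particular for the classical Gini weights.*

For fixed $K$, the admissible horizons run from order $\ln^3D$ to $\exp(\Omega(D^{1/6}))$. The theorem follows from (2) and Theorems 2 and 3 below. For its last sentence, observe that $\kappa\sqrt{K\ln D}\le2D^{-1/60}\le C/\sqrt{\ln D}$.

**Remark 1.** For concentrated weights, some dependence on $K$ is necessary. If only the first objective has nonzero costs, the scalar lower bound (Auer et al., 2002) gives $\mathcal V\ge cw_1\sqrt{K/T}$ for $T\ge K$.

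## 5 Lower bound

**Theorem 2.** *If $\mathrm{KL}(w)\ge a$, $D\ge D_0(a)$ and $T\ge\ln^2D$, then $\mathcal V\ge c_ah/\sqrt{T\ln D}$ for every $K\ge2$.*

The proof has three steps. Set $L=\lceil2\ln D\rceil$ and $\epsilon=\sqrt{L/(64T)}$.

**Step 1.** We reduce the problem to testing. Let $\pi_0,\pi_1$ be probability measures on $[-\frac1{4\epsilon},\frac1{4\epsilon}]$. Draw $\theta_1,\dots,\theta_D$ independently from $\pi_i$. For each $d$, draw $T$ Bernoulli samples of mean $\frac12+\epsilon\theta_d$. Let $P_i$ be the law of all the samples.

**Lemma 1.** *Suppose that $\mathrm{TV}(P_0,P_1)\le1/4$. Suppose also that, for some $g$ and $\gamma>0$, we have $G(\theta)\le g-\gamma$ under $\pi_0$ and $G(\theta)\ge g+\gamma$ under $\pi_1$, each with probability at least $7/8$. Then $\mathcal V\ge\epsilon\gamma/4$.*

*Proof.* Let arm 1 produce these samples. Give the other arms the constant cost $\frac12+\epsilon g\in[0,1]$ in every component. Then
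$$G(\mu\alpha)=\tfrac12+\epsilon g+\alpha_1\epsilon(G(\theta)-g).$$
The two Bayes pseudo-regrets therefore sum to at least $\epsilon\gamma(\mathbb E_1\bar\alpha_1+1-\mathbb E_0\bar\alpha_1-\frac14)\ge\epsilon\gamma/2$. ∎

**Step 2.** We hide an atom from the first $L$ moments, using very little mass on the positive half-line. Let $c_0=10^{-4}$ and $x_n=c_0n/L$.

**Lemma 2.** *For each integer $1\le n\le L$ there are positive measures $\nu_0,\nu_1$ on $[-1,1]$, with equal moments of orders $0,\dots,L$, such that*

$$\nu_1\ge\delta_{x_n},\qquad\int x_+\,d\nu_0\le x_ne^{-n},\qquad\int(1+L|x|)\,d\nu_i\le e^{5n}\quad(i=0,1).$$

The proof is in Appendix A. The lemma explains the entropy in Theorem 1: a fraction $e^{-5n}$ of the objectives can be moved by order $n/L$ without detection. At rank $j$, this permits a displacement of order $\ln(D/j)/L$.

**Step 3.** We stack such pairs so that their effects at different ranks add up. Appendix B carries this out.

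**Proposition 1.** *Under the assumptions of Theorem 2, there are priors that satisfy Lemma 1 with $\gamma\ge c_ah/L$.*

Since $\epsilon/L=1/(8\sqrt{LT})$, Theorem 2 follows.

## 6 Learning algorithm based on deconvolution

The learner must work at a resolution finer than the noise in any single objective. We smooth the GGI at that resolution with a band-limited kernel. The terms of the smoothed function have unbiased estimators. Their variance is large, but averaging over the objectives makes up for it.

### 6.1 MO-DEC

**The potential.** Put $H=8\sqrt{T/\ln D}$. For $j>D^{9/10}$, let $q_j=\lceil\ln(D/j)\rceil+2$. Let $Z_j=2q_jY_j$, where $Y_j$ has density proportional to $(\sin y/y)^{2q_j}$. The characteristic function $\psi_j$ of $Z_j$ vanishes outside $[-1,1]$. Define $\phi_j(u)=\mathbb E(u+HZ_j)_+$ and, for an allocation $z\in\mathbb R_+^K$,

$$F(z)=\sum_{j>D^{9/10}}\omega_j\min_{r\in6q_jH+[0,|z|]}\Big\{r+\frac1j\sum_d\phi_j\big((\mu z)_d-r\big)\Big\}.\tag{3}$$

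The remaining ranks form $G^{\rm top}=\sum_{j\le D^{9/10}}\omega_jA_j$, which is $\kappa$-Lipschitz in the maximum norm.

**The estimators.** Let $n_0=\lceil6\ln(KDT^2)\rceil$, and let $X_{k,d,s}$ be component $d$ of the $s$th sample of arm $k$. The learner draws independent Poisson variables $M_{k,d}(n)$ of mean $n/2$, for $n_0\le n\le T$.

Given sample sizes $n_1,\dots,n_K$, an allocation $z$ and a component $d$, form the list of numbers

$$y=2z_kX_{k,d,s}/n_k,\qquad k\le K,\quad s\le M_{k,d}(n_k).$$

With sums and products taken over this list, put

$$\hat x_d=\sum y,\qquad Q_d(\xi)=\prod(1+i\xi y)e^{-i\xi y},$$

$$U_{j,d}(r)=\frac1\pi\int_0^{1/H}\psi_j(H\xi)\,\mathrm{Re}\big[e^{i\xi(\hat x_d-r)}(1-Q_d(\xi))\big]\frac{d\xi}{\xi^2}.$$

The estimate $\hat F(z)$ is obtained from (3) by two changes. Replace $\phi_j((\mu z)_d-r)$ by $\phi_j(\hat x_d-r)+U_{j,d}(r)$, and restrict $r-6q_jH$ to multiples of $1/D$. If some $M_{k,d}(n_k)$ exceeds $n_k$, set $\hat F=0$ instead.

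For $G^{\rm top}$ we use ordinary means. Let $\bar n_k$ be the largest power of two not exceeding $n_k$, and let $\hat\mu_k$ average the first $\bar n_k$ samples. Put $\beta_k=\beta(\bar n_k)$, where $\beta(n)=\sqrt{\ln(DT/n)/n}$. Finally, let $\Gamma=1+C_0D^{-1/3}\sqrt{T\Lambda}$, with $C_0$ from Proposition 2.

**Algorithm MO-DEC.**

1. Pull each arm $n_0$ times. Set $N=0\in\mathbb R^K$.
2. While $\rho:=T-Kn_0-|N|\ge2$, run a phase:
   - Set $n_k=n_0+\lfloor N_k\rfloor$.
   - Call $m\in(\frac1K\mathbb Z_{\ge0})^K$ *admissible* if $\frac12\le\max\{|m|/\rho,\ \max_km_k/n_k\}\le1$.
   - Choose an admissible $m$ minimizing
   $$\mathrm{Ind}(m)=\frac{\hat F(N+m)-\hat F(N)+G^{\rm top}(\hat\mu m)-\kappa\sum_k\beta_km_k-2\Gamma-1}{|m|}.$$
   - Add $m$ to $N$. Pull each arm $k$ until its count is $n_0+\lfloor N_k\rfloor$.
3. Spend the remaining rounds on arm 1.

Each $\alpha^{(t)}$ is a point mass, so $T\bar\alpha$ is the vector of final counts.

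### 6.2 Regret analysis

**Theorem 3.** *If $\Lambda\le D^{1/6}$, then for every $w$, MO-DEC satisfies*

$$\mathbb E\bar R\le C\Big(\frac{1+h}{\sqrt{T\ln D}}+\kappa\sqrt{\frac{K\ln D}{T}}+\frac\Lambda T\Big).$$

We may assume $T\ge Kn_0+2$, since otherwise the bound holds for any learner.

**Step 1.** The error from smoothing is paid once, at $z=0$, and does not accumulate over phases.

**Lemma 3.** *For $z,m\in\mathbb R_+^K$:*

(a) $G(\mu z)\le F(z)+G^{\rm top}(\mu z)$;

(b) $F(z+m)-F(z)+G^{\rm top}(\mu m)\le G(\mu m)$;

(c) $F(0)\le(6h+19)H$.

**Step 2.** The potential can be estimated at every allocation up to twice the current counts.

**Proposition 2.** *For a suitable absolute constant $C_0$, the following holds with probability at least $1-2/T$. For all $n\in\{n_0,\dots,T\}^K$ and all $z\in(\frac1K\mathbb Z_{\ge0})^K$ with $z\le2n$ and $|z|\le T$, we have $|\hat F(z)-F(z)|\le\Gamma$.*

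Lemma 3 and Proposition 2 are proved in Appendices C and D.

**Step 3.** There are at most $4\Lambda$ phases. Comparing each with an admissible step in the direction $\alpha^*$ gives Theorem 3. The calculation is in Appendix E.

### 6.3 Regret vs. pseudo-regret

Busa-Fekete et al. bound the difference between $R$ and $\bar R$ by $\tilde O(T^{-1/2})$. For the classical Gini index, the two criteria have different minimax orders.

To see this, let every component of every arm be a fair coin. Here
$$G(x)=\frac1D\sum_dx_d+\frac1{D^2}\sum_{d<d'}|x_d-x_{d'}|.$$
Khintchine's inequality gives, for every learner,

$$\mathbb ER=\frac{D-1}{2D}\,\mathbb E|\bar X_1-\bar X_2|\ge\frac1{8\sqrt T}.$$

By Theorem 1, the minimax pseudo-regret is smaller by a factor of order at least $\sqrt{\ln D}$. Its optimal rate therefore cannot be deduced from a worst-case bound on $R$.

## 7 Related work

Agrawal and Devanur (2014) treat Lipschitz convex costs of an average outcome. They, and Berthet and Perchet (2017), combine optimism with greedy steps on a smooth or smoothed objective. MO-DEC follows that pattern. Agrawal and Devanur allow dependent components, for which the rate $\sqrt{K/T}$ cannot be beaten. Guan and Xu (2026) and Xue et al. (2026) ask whether additional objectives make bandits harder or easier, for Pareto regret and for identification respectively.

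The factor $1/\sqrt{\ln D}$ is familiar from the estimation of nonsmooth functionals. Moment-matching priors and unbiased estimation of a smooth approximation go back to Lepski, Nemirovski and Spokoiny (1999). Cai and Low (2011) obtain this rate for the average absolute value of normal means. Vinayak et al. (2019) estimate the distribution of $D$ coin biases from $T$ tosses each. Their optimal Wasserstein error is $1/\sqrt{T\ln D}$ for $\ln D\lesssim T\lesssim D^{2/9-\varepsilon}$, and their lower bound uses the same kind of Bernoulli mixtures as ours.

Carpentier et al. (2021) build priors by polynomial extrapolation and the Hahn–Banach theorem, as Lemma 2 does. They estimate the smallest of $D$ normal means when $m\le D/2$ of them attain it, at rate $\ln^2(D/m)/\ln^{3/2}D$.

The product estimator in Section 6 is the Poisson estimator (Beskos et al., 2006). The kernels are of Jackson type, and the radius $\beta$ follows Audibert and Bubeck (2009).

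The estimation results above concern a fixed sample from one population. To our knowledge, the entropy formula for general GGI weights is new, and so is its attainment over adaptively sampled mixtures of arms with exploration paid for.

## 8 Conclusion and future work

With independent objectives, the relative entropy of the weights determines the minimax pseudo-regret. More objectives make the problem easier for the classical Gini index and harder for rapidly decaying weights.

The results concern orders of magnitude for large $D$, and neither the constants nor the exponent $1/6$ has been optimized. We have not determined the exact dependence on $K$ for concentrated weights, or the rate outside the range of Theorem 1. The search in MO-DEC takes time exponential in $K$, so an efficient version is also open.

# Supplementary material

## A Proof of Lemma 2

For a real polynomial $P$ of degree at most $L$, set $\|P\|=\max_{|x|\le1}|P(x)|/(1+L|x|)$. We first show that

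$$|P(z)|\le4e^{2L|z|}\|P\|\qquad(z\in\mathbb C).\tag{4}$$

Write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$, and put $W=Lz+(\zeta-\zeta^{-1})/2$. The zeros of $W$ satisfy $|\zeta|^2=(L-1)/(L+1)<1$. On the unit circle, $z=x$ is real and $|W|^2=L^2x^2+1-x^2$, so $|W|\ge(1+L|x|)/2$.

The maximum principle for $P(z)/(W\zeta^L)$ on $|\zeta|\ge1$ gives $|P(z)|\le2\|P\||W||\zeta|^L$. Since $\sinh\ln|\zeta|\le|z|$, we have $|\zeta|\le e^{|z|}$ and $|W|\le L|z|+|\zeta|\le2e^{L|z|}$. This proves (4).

Let $\eta=c_0/L$, so that $x_n=n\eta$. Let $\tilde P$ interpolate $P$ at the nodes $-l\eta$, $0\le l<2n$. With $\nabla$ the backward difference of step $\eta$, Newton's formula reads

$$\tilde P(x_n)=\sum_{l<2n}\binom{n+l-1}{l}\nabla^lP(0)=\int P\,d\tau_1 .$$

Here $\tau_1$ is a signed measure on the nodes, with total variation at most $\sum_{l<2n}2^{n+2l-1}\le32^n$. Hence $\int(1+L|x|)\,d|\tau_1|\le64^n$.

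Hermite's remainder formula is

$$P(x_n)-\tilde P(x_n)=\frac1{2\pi i}\oint_{|z|=n/L}\frac{P(z)}{z-x_n}\prod_{l<2n}\frac{x_n+l\eta}{z+l\eta}\,dz .$$

Each factor of the product has modulus at most $6c_0$, and $|z-x_n|\ge|z|/2$. By (4), the remainder has modulus at most
$$8(6ec_0)^{2n}\|P\|\le c_0e^{-n}\|P\|.$$
The Hahn–Banach and Riesz theorems represent it as $\int P\,d\tau_2$, for a signed measure on $[-1,1]$ with $\int(1+L|x|)\,d|\tau_2|\le c_0e^{-n}$.

Put $\tau=\tau_1+\tau_2$, $\nu_0=\tau^+$ and $\nu_1=\delta_{x_n}+\tau^-$. The moments agree because $\int P\,d\tau=P(x_n)$. Only $\tau_2$ charges $(0,1]$, so $\int x_+\,d\nu_0\le c_0e^{-n}/L\le x_ne^{-n}$. Finally, $\int(1+L|x|)\,d\nu_i\le64^n+2^n+1\le e^{5n}$. ∎

## B Proof of Proposition 1

Throughout, $D$ is large in terms of $a$. Write $s_j=j/D$ and $t_j=\ln(D/j)$. By (2), $h\ge a$.

### B.1 Stacked priors

A *window* is an interval $[b,b']\subset[D^{-4/5},1]$, together with an integer $1\le n\le L$ and a number $p>0$ such that $pe^{5n}\le b'-b$. Take $O(\ln\ln D)$ disjoint windows. Their endpoints cut $[0,1]$ into $I=O(\ln\ln D)$ intervals.

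For $i=0,1$, attach a block to each interval. A window receives the measure

$$p\nu_i+\big(b'-b-p\,\nu_i([-1,1])\big)\delta_0,$$

with $\nu_i$ from Lemma 2. Any other interval receives $\delta_0$ times its length. Translate the block of the $l$th interval from the left by $-2l$, and let $\pi_i$ be the sum of the blocks.

Each $\pi_i$ is a probability measure on $[-2I-1,-2]$, with an atom of mass at least $D^{-4/5}$ at $-2$. Since $\epsilon=O(1/\sqrt{\ln D})$, its support is allowed in Lemma 1.

**The priors are indistinguishable.** Condition on $\theta_d$ coming from block $l$, which has the same probability under both priors. Write $\theta_d=x-2l$ and $u=\frac12-2l\epsilon\in[\frac14,\frac34]$. Relative to $T$ Bernoulli($u$) variables with standardized values $\chi_t$, the samples have density

$$\prod_{t\le T}\Big(1+\frac{\epsilon x\chi_t}{\sqrt{u(1-u)}}\Big).$$

Products of distinct $\chi_t$ are orthonormal, and the first $L$ moments of $x$ agree under the two priors. The squared $L^2$ distance between the two mixture densities is therefore at most

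$$4\sum_{j>L}\binom Tj\Big(\frac{16\epsilon^2}3\Big)^j\le4\sum_{j>L}\Big(\frac{eL}{12j}\Big)^j\le\frac43\,4^{-L}.$$

Thus $\mathrm{TV}(P_0,P_1)\le D2^{-L}\le1/4$.

**The GGI concentrates.** Let $C_i(s)$ be the maximum of $\int x\,d\lambda$ over measures $0\le\lambda\le\pi_i$ of mass $s$. Put $g_i=\sum_j\omega_jC_i(s_j)/s_j$. For $t<-2$, the count $S(t)=\#\{d:\theta_d>t\}$ is binomial with mean $\bar S(t)\ge D^{1/5}$. We have

$$A_j(\theta)=-2I-1+\int_{-2I-1}^{-2}\min\{1,S(t)/j\}\,dt,$$

and the same formula with $\bar S$ gives $C_i(s_j)/s_j$. The two integrands differ by at most $|S/\bar S-1|$, whose mean is at most $D^{-1/10}$. Hence
$$\mathbb E_i|G(\theta)-g_i|\le2ID^{-1/10}=o(1/L).$$

It therefore suffices to find windows with $g_1-g_0\ge c_ah/L$. Markov's inequality then verifies Lemma 1 with $g=(g_0+g_1)/2$ and $\gamma=(g_1-g_0)/4$.

**The effect of a window.** Put $\Delta(s)=(C_1(s)-C_0(s))/s$, so that $g_1-g_0=\sum_j\omega_j\Delta(s_j)$. The blocks are ordered, and corresponding blocks have equal masses and first moments. So $\Delta$ vanishes outside the windows. Inside a window,

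$$s\Delta(s)\ge x_n\big(\min\{s-b,p\}-pe^{-n}\big)\quad\text{if }s\le b'-pe^{5n},\tag{5}$$

$$s\Delta(s)\ge-2pe^{5n}/L\quad\text{for all }s.\tag{6}$$

To see (5), undo the translation and select mass $s-b$ from the block. For $i=1$ we can take $\min\{s-b,p\}$ at $x_n$ and the rest at $0$. For $i=0$ any selection has integral at most $p\int x_+\,d\nu_0$. Inequality (6) follows from $\int|x|\,d\nu_i\le e^{5n}/L$.

### B.2 Choosing the priors

Fix an integer $n_*\ge64$, depending only on $a$, with $e^{-n_*/4}\le c_0a/13600$. Put $s_*=e^{-8n_*}$. The ranks with $s_j>1-s_*$ contribute at most $2s_*\le h/4$ to $h=\sum_j\omega_jt_j$. So one of the following three groups contributes at least $h/4$.

**Case 1: $s_*\le s_j\le1-s_*$.** Here $t_j\le8n_*$, so the group has $\omega$-mass $m_*\ge h/(32n_*)$.

For positive integers $n,J$ to be chosen, use one window with $b=s_*/2$ and $p=s_*e^{-5n}/J$. Choose $b'\in\{1-s_*+ls_*/J:1\le l\le J\}$ so that the ranks with $s_j$ in the strip $(b'-s_*/J,b']$ have $\omega$-mass at most $1/J$.

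By (5), $\Delta\ge px_n/2$ on the group, and $\Delta\ge-2px_ne^{-n}/s_*$ everywhere outside the strip. By (6), $\Delta\ge-4pe^{5n}/L$ on the strip. Hence

$$g_1-g_0\ge px_n\Big(\frac{m_*}2-\frac{2e^{-n}}{s_*}-\frac{4e^{5n}}{c_0J}\Big).$$

Choose $n$ and then $J$, depending only on $a$, so that the two subtracted terms total at most $a/(128n_*)\le m_*/4$. This gives $g_1-g_0\ge c_ah/L$.

**Case 2: $8n_*<t_j\le\frac34\ln D$.** Define $n_1=n_*$ and $n_{l+1}=\lfloor33n_l/32\rfloor\ge65n_l/64$. Keep the $O(\ln\ln D)$ terms with $8n_l\le\frac34\ln D$. To $n=n_l$ attach the window

$$p=e^{-8n},\qquad b=e^{-8.5n}\ge D^{-4/5},\qquad b'=e^{-2n}.$$

Call $\{s:8n\le\ln(1/s)\le8.25n\}$ its *core*. The cores cover the group. On a core, (5) gives
$$\Delta(s)\ge\frac{x_n}2\ge\frac{c_0\ln(1/s)}{17L}.$$
On the whole window, (5) and (6) give

$$\Delta(s)\ge-\max\{c_0ne^{-n/2},4e^{-n}\}/L\ge-e^{-n_*/4}/L .$$

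Since $(65/64)^{100}>4.25$, windows whose indices differ by at least 100 are disjoint. For some residue class modulo 100, the cores contribute at least $h/400$ to $h$. Using only the windows in that class, we obtain

$$g_1-g_0\ge\frac1L\Big(\frac{c_0h}{6800}-e^{-n_*/4}\Big)\ge\frac{c_0h}{13600L}.$$

**Case 3: $j<D^{1/4}$.** This group has $\omega$-mass at least $h/(4\ln D)\ge h/(2L)$. In place of stacked priors, use the usual sparse detection pair
$$\pi_0=\delta_0,\qquad\pi_1=(1-p)\delta_0+p\delta_1,\qquad p=D^{-2/3}.$$
The $\chi^2$ divergence for one component is

$$p^2\big((1+4\epsilon^2)^T-1\big)\le D^{-4/3}e^{L/16}=o(1/D),$$

so $\mathrm{TV}(P_0,P_1)=o(1)$. Under $\pi_0$ we have $G(\theta)=0$. Under $\pi_1$, with probability $1-o(1)$, at least $D^{1/4}$ components equal one, and then $G(\theta)\ge h/(2L)$. Take $g=\gamma=h/(4L)$. ∎

## C Proof of Lemma 3

Jensen's inequality gives $\phi_j(u)\ge u_+$, so (a) follows from (1).

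For (b), add the minimizing $r$ in the $j$th term of $F(z)$ to the minimizing $r'\in[0,|m|]$ for $A_j(\mu m)$. The sum is allowed in $F(z+m)$. Now use $\phi_j(u+u')\le\phi_j(u)+u'_+$.

For (c), write $q=q_j$. Since $\sin y/y\ge0.84$ on $[-1,1]$,

$$\mathbb E(Z_j-6q)_+\le2q\,\frac{\int_3^\infty y^{1-2q}\,dy}{2(0.84)^{2q}}\le9\cdot6^{-q}\le\frac jD .$$

The $j$th minimum in $F(0)$ is therefore at most $(6q+1)H\le(6\ln(D/j)+19)H$. Sum with the weights $\omega_j$. ∎

## D Proof of Proposition 2

Regard the samples as an infinite table drawn in advance. Let $E_d$ be the event that $M_{k,d}(n)\le n$ for all $k$ and $n$. The Poisson Chernoff bound gives $\mathbb P(E_d^c)\le KTe^{-n_0/6}\le1/(DT)$.

Fix $j,n,z,r$. Write $x_d=(\mu z)_d$, $U_d=U_{j,d}(r)$ and $V_d=\sum y^2$. The constraints on $z$ and $T$ imply

$$0\le y\le4\le H,\qquad\sum_kz_k^2/n_k\le2T .$$

Let $y_k$ denote a generic entry of the list coming from arm $k$. For bounded $f$, the Poisson generating function gives

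$$\mathbb E\prod f(y)=\exp\Big(\sum_k\frac{n_k}2\,\mathbb E[f(y_k)-1]\Big).\tag{7}$$

**Size of the correction.** For real $t$, we have $|(1+it)e^{-it}-1|\le t^2/2$. So $|Q_d(\xi)-1|\le e^{\xi^2V_d/2}-1$. After division by $\xi^2$, this bound increases with $\xi$. Hence
$$|U_d|\le He^{V_d/(2H^2)}.$$

On $E_d$ we have $V_d\le8T$, and so $|U_d|\le HD^{1/16}$. Without conditioning, (7) and the inequality $e^t-1\le2t$ on $[0,1]$ give
$$\mathbb EU_d^2\le H^2e^{8T/H^2}=H^2D^{1/8}.$$

**Unbiasedness.** We have $\mathbb E\hat x_d=x_d$, and (7) gives $\mathbb E[e^{i\xi\hat x_d}Q_d(\xi)]=e^{i\xi x_d}$. The identity $|u|=\frac2\pi\int_0^\infty(1-\cos\xi u)\xi^{-2}\,d\xi$ yields

$$\phi_j(u)=\frac u2+\frac1\pi\int_0^\infty\frac{1-\psi_j(H\xi)\cos\xi u}{\xi^2}\,d\xi .$$

The bounds above justify Fubini's theorem, which gives
$$\mathbb EU_d=\phi_j(x_d-r)-\mathbb E\phi_j(\hat x_d-r).$$

**Concentration.** The variables

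$$W_d=\phi_j(\hat x_d-r)-\phi_j(x_d-r)+U_d\mathbf 1_{E_d}$$

are independent, because the objectives are. By unbiasedness and Cauchy–Schwarz, $|\mathbb EW_d|\le HD^{1/16-1/2}$.

Formula (7) and the inequality $e^t-1-t\le t^2$ on $[-1,1]$ give $\mathbb Ee^{\pm(\hat x_d-x_d)/(4\sqrt T)}\le e^{1/4}$. Since $\phi_j$ is 1-Lipschitz and $H\le10\sqrt T$, it follows that $\mathbb Ee^{|W_d|/\sigma}\le2$ for $\sigma=C\sqrt T\,D^{1/16}$.

For such variables, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$\Big|\sum_d(W_d-\mathbb EW_d)\Big|\le C\sigma(\sqrt{D\ell}+\ell)$$
with probability at least $1-2e^{-\ell}$. Taking $\ell=6\Lambda\le6D$, we get $|\sum_dW_d|\le C\sigma\sqrt{D\Lambda}$.

There are at most $D\,T^K(KT+1)^K(DT+1)\le e^{5\Lambda}$ choices of $(j,n,z,r)$ with $r$ on its grid. So, with probability at least $1-2/T$, all these bounds and all the events $E_d$ hold. Dividing by $j>D^{9/10}$ shows that each expression in braces in (3) is estimated within $C_0D^{-1/3}\sqrt{T\Lambda}$. That expression is $D$-Lipschitz in $r$, so the grid costs at most one more. ∎

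## E Proof of Theorem 3

**Number of phases.** In each phase, either $|m|\ge\rho/2$, or some $m_k\ge n_k/2\ge(N_k+1)/2$. The first alternative at least halves $\rho$. The second multiplies $N_k+1\le T$ by at least $3/2$. So there are at most $\log_2T+K\log_{3/2}T\le4\Lambda$ phases.

**The top ranks.** Let $\hat\mu_{k,d}(n)$ be the mean of the first $n$ samples of component $d$ of arm $k$. Let $\Xi$ be the maximum of $(|\hat\mu_{k,d}(n)-\mu_{k,d}|-\beta(n))_+$ over all $k,d$ and all powers of two $n\le T$. Integrating Hoeffding's inequality and using $K\le D$ gives

$$\mathbb E\Xi\le KD\sum_n\frac2{\sqrt n}\Big(\frac n{DT}\Big)^2\le\frac4{\sqrt T}.\tag{8}$$

In every phase, $|G^{\rm top}(\hat\mu m)-G^{\rm top}(\mu m)|\le\kappa\sum_k(\beta_k+\Xi)m_k$ for all $m\ge0$.

For $t\in[N_k,N_k+m_k]$ we have $t\le2n_k\le4\bar n_k$, so $\beta_k\le\beta(t/4)$. The integral of $\beta(t/4)$ is increasing and concave in its upper limit. Therefore

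$$\sum_{\rm phases}\sum_k\beta_km_k\le K\int_0^{T/K}\beta(t/4)\,dt\le C\sqrt{KT\ln D}.\tag{9}$$

**One phase.** Work on the event of Proposition 2, which covers $z=N$ and $z=N+m$ for every admissible $m$. Put $\delta(m)=F(N+m)-F(N)+G^{\rm top}(\mu m)$. The definition of the index gives

$$|m|\,\mathrm{Ind}(m)\le\delta(m)-1+\kappa\Xi|m|,\tag{10}$$

$$\delta(m)\le|m|\,\mathrm{Ind}(m)+4\Gamma+1+2\kappa\sum_k\beta_km_k+\kappa\Xi|m|.\tag{11}$$

Scale $\alpha^*$ so that the maximum in the definition of admissibility equals one. Round each coordinate down to a multiple of $1/K$, and call the result $m^*$. Rounding removes total mass at most one, and $\rho,n_k\ge2$, so $m^*$ is admissible.

Lemma 3(b) and monotonicity give $\delta(m^*)\le G(\mu m^*)\le|m^*|v+1$. By (10), $\mathrm{Ind}(m^*)\le v+\kappa\Xi$. By (11), the chosen $m$ then satisfies

$$\delta(m)\le|m|(v+2\kappa\Xi)+4\Gamma+1+2\kappa\sum_k\beta_km_k .\tag{12}$$

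**Summation.** Let $N$ now denote the final allocation. The final counts dominate $N$ and exceed it by at most $Kn_0+2\le C\Lambda$ in total. By Lemma 3(a) and subadditivity,

$$T\,G(\mu\bar\alpha)\le G(\mu N)+C\Lambda\le F(0)+\sum_{\rm phases}\delta(m)+C\Lambda .$$

Insert (12), and apply (8), (9) and Lemma 3(c). The failure event of Proposition 2 contributes at most $2$ to $T\,\mathbb E\bar R$. We obtain

$$T\,\mathbb E\bar R\le C\Big((1+h)H+\kappa\sqrt{KT\ln D}+\Lambda+\Lambda^{3/2}D^{-1/3}\sqrt T\Big).$$

Since $\Lambda\le D^{1/6}$, the last term is at most $D^{-1/12}\sqrt T\le CH$. Dividing by $T$ completes the proof. ∎
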